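\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp Convergence Bounds for the Discrete-Time NIMFA Epidemic Model at Small Sampling Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prasse and Van Mieghem proved that the discrete-time NIMFA epidemic model approaches its steady-state exponentially fast from below, with a rate that degenerates as the initial viral state tends to zero. We obtain the exact rate. Consider a strongly connected network above the epidemic threshold, under their bound on the sampling time. For every non-zero initial viral state, the distance to the steady-state is, at every node and time, at most an explicit constant times the bound that the linearisation at the steady-state would give. For positive initial states, the constant depends only on the largest steady-state component and on the smallest ratio of initial state to steady-state, and it is the best constant that depends on these two numbers. For initial states below the steady-state, the estimate is two-sided and extends, with a modified constant, to all sampling times below the onset of overshoot. For small outbreaks on a fixed network, it determines the convergence time up to a bounded number of steps.
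\end{abstract}

\section{Introduction}
Mean-field epidemic models describe how a disease, a piece of malware or a rumour moves between the groups of a population. Above the epidemic threshold, an outbreak settles at an endemic level. The linearisation at that level describes the last stage of the outbreak. This work determines by how much the true distance to the endemic level can exceed the linear prediction when the outbreak starts far away.

Let $v_i(t)$ be the infected fraction of group, or node, $i$ in a network of $N\ge 2$ nodes. With curing rates $\delta_i$ and infection rates $\beta_{ij}$ from node $j$ to node $i$, the continuous-time NIMFA model \cite{LY,VOK} is
\begin{equation}\label{eq:cont}
\frac{dv_i(t)}{dt}=-\delta_i v_i(t)+(1-v_i(t))\sum_{j=1}^N\beta_{ij}v_j(t).
\end{equation}
Euler's method with sampling time $T>0$ leads to the rates $q_i=\delta_iT$ and $w_{ij}=\beta_{ij}T$, which form a vector $q$ and a matrix $W$. We write $u$ for the all-one vector.

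\begin{definition}[Discrete-Time NIMFA Model]
The viral state $v[k]$, $k\ge1$, evolves as
\begin{equation}\label{eq:nimfa}
v[k+1]=f(v[k]),\qquad f(v)=\diag(u-q)v+\diag(u-v)Wv.
\end{equation}
A \emph{steady-state} $v_\infty$ is a non-zero fixed point of $f$ in $[0,1]^N$.
\end{definition}

The Jacobian matrices of $f$ at $0$ and at $v_\infty$ are
\begin{equation}\label{eq:RF}
R=I-\diag(q)+W,\qquad F=R-\diag(Wv_\infty)-\diag(v_\infty)W.
\end{equation}
Prasse and Van Mieghem \cite[Corollary 3]{PVM} considered strongly connected networks above the epidemic threshold, sampling times
\begin{equation}\label{eq:Tmax}
T\le T_{\max}=\min_i\Big(\delta_i+\sum_{j}\beta_{ij}\Big)^{-1},
\end{equation}
and initial states $0<v[1]\le v_\infty$. They proved that
\begin{equation}\label{eq:source}
\|v[k]-v_\infty\|_2\le\|v_\infty\|_2\,\alpha^{k-1},\qquad \alpha=1-\frac{\mu}{1-\mu}\min_i q_i,
\end{equation}
where $\mu>0$ is a lower bound on $v_i[k]$ for all nodes and times. For a small outbreak, $\alpha$ is close to one, and the convergence time certified by (\ref{eq:source}) grows like $1/\mu$. This leaves three questions.
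\begin{enumerate}
\item[Q1.] \textit{Does a global bound hold with the local rate $\rho(F)$ and a constant that does not grow with the network?}
\item[Q2.] \textit{What is the best such constant, and for which sampling times can such a bound hold?}
\item[Q3.] \textit{How does the convergence time depend on the size of the initial outbreak?}
\end{enumerate}

Our main result is Theorem \ref{thm:main}. On the same networks and for $T\le T_{\max}$, it implies that every initial state $0<v[1]\le u$ satisfies, componentwise and for all $k\ge1$,
\begin{equation}\label{eq:intro}
|v[k]-v_\infty|\le C_\sigma(\gamma)\,F^{k-1}|v[1]-v_\infty|,\qquad C_\sigma(\gamma)\le\gamma^{-1/(1-\sigma)}.
\end{equation}
Here
\[
\gamma=\min_i\min\Big\{1,\frac{v_i[1]}{v_{\infty,i}}\Big\},\qquad \sigma=\frac{\nu}{2-\nu},\qquad \nu=\max_i v_{\infty,i},
\]
and $C_\sigma(\gamma)$ is the infinite product (\ref{eq:C}). For no $\nu,\gamma\in(0,1)$ can this constant be lowered. The convergence time certified by (\ref{eq:intro}) grows only like $\log(1/\gamma)$. Theorem \ref{thm:main} also covers initial states with zero components and, if $v[1]\le v_\infty$, larger sampling times. The proof writes one step of the network dynamics as an average of steps that can be compared with a single logistic map, and then applies the convex function that linearises this map.

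Section \ref{sec:related} discusses earlier results, and Sections \ref{sec:nomenclature} and \ref{sec:assumptions} fix notation and assumptions. Section \ref{sec:relative} gives the averaging representation, from which Section \ref{sec:bounds} derives bounds on the viral state. Section \ref{sec:stability} addresses Q1 and Q2, and Section \ref{sec:time} addresses Q3.

\section{Related Work}\label{sec:related}
Global stability for the continuous-time model (\ref{eq:cont}) is due to Lajmanovich and Yorke \cite{LY}. Par\'e \textit{et al.} \cite{Pare} studied the equilibria of (\ref{eq:nimfa}) and the stability of the healthy state. Besides (\ref{eq:source}), Prasse and Van Mieghem \cite{PVM} proved that $\rho(F)<1$ and that $v_\infty-v[k]\ge F^{k-1}(v_\infty-v[1])$ below the steady-state. Their bound in the opposite direction uses a larger matrix, which depends on the trajectory. Liu \textit{et al.} \cite{Liu} showed, for $T\le T_{\max}$, that $v_\infty$ attracts all of $[0,1]^N\setminus\{0\}$. They also obtained $v[k]-v_\infty\le F^{k-1}(v[1]-v_\infty)$ when $v[1]\ge v_\infty$. For general initial states, their argument uses LaSalle's principle and gives no rate.

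Convex changes of variables have been used in continuous time. Lee \textit{et al.} \cite{Lee} bounded the SI model from above by means of $-\log(1-v_i)$, and Bartesaghi and Estrada \cite{BE} adapted the method to the SIS model. The second statement of Theorem \ref{thm:bounds} is a bound of that type. Stability requires a lower bound on the viral state, which is the first statement. Persoons \textit{et al.} \cite{Persoons} estimated transition times of (\ref{eq:cont}). Their conjecture on the decay below the threshold on undirected graphs has since been proved with a convex transformation and Jensen's inequality; see the account in \cite{PersoonsVM}, which credits an anonymous preprint.

Several of our tools come from branching processes. The normalisation in Section \ref{sec:relative} is the Harris--Sevastyanov transformation, and the functions $\Phi$ and $\Psi$ in Section \ref{sec:bounds} are classical Koenigs functions; see \cite[Chapter I]{AN} for background. For a fixed multitype process, the geometric decay of the iterated generating function and the related tail exponents are studied in \cite{AV,Jones}. That a fixed convergent trajectory eventually converges at least at the rate $\rho(F)$ is therefore not the new point, and Theorem \ref{thm:time} is in the spirit of that theory. What appears to be new is the comparison in Theorems \ref{thm:bounds} and \ref{thm:main}, which holds at all times, is uniform in the network, and has the best constant for positive initial states.

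\section{Nomenclature}\label{sec:nomenclature}
Inequalities, absolute values, minima, maxima and scalar functions act on vectors and matrices entry by entry. In particular, $x>0$ means that every component of $x$ is positive. The spectral radius of a matrix $X$ is $\rho(X)$. Table \ref{tab} lists the recurring symbols.

\begin{table}[h]
\centering
\caption{Nomenclature}\label{tab}
\begin{tabular}{|l|l|}\hline
$\Delta v[k]$ & $v[k]-v_\infty$\\ \hline
$\nu$ & Largest steady-state component, $\max_i v_{\infty,i}$\\ \hline
$D$ & $\diag(v_\infty)$\\ \hline
$S$, $s$ & $S=WD$ and $s=Su=Wv_\infty$\\ \hline
$M$ & $(R+F)/2$\\ \hline
$\tilde F$, $\tilde M$, $\tilde R$ & $D^{-1}FD$, $D^{-1}MD$, $D^{-1}RD$\\ \hline
$z[k]$ & Relative viral state, $D^{-1}v[k]$\\ \hline
$y[k]$ & Relative gap to the steady-state, $u-z[k]$\\ \hline
\end{tabular}
\end{table}

\section{Assumptions}\label{sec:assumptions}
\begin{assumption}\label{as:network}
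All curing rates $\delta_i$ are positive, and $W$ is non-negative and irreducible.
\end{assumption}
\begin{assumption}\label{as:threshold}
The matrix $R$ has an eigenvalue with real part greater than one.
\end{assumption}
Neither assumption depends on $T$. If $R\ge0$, then Assumption \ref{as:threshold} is the threshold condition $\rho(R)>1$ of \cite{PVM}. The fixed points of $f$ are the equilibria of (\ref{eq:cont}). Hence, by \cite{LY}, Assumptions \ref{as:network} and \ref{as:threshold} imply that there is exactly one steady-state, that it does not depend on $T$, and that $0<v_\infty<u$. The fixed point equation reads
\begin{equation}\label{eq:steady}
s_i=\frac{q_iv_{\infty,i}}{1-v_{\infty,i}},\qquad i=1,\dots,N.
\end{equation}
Define
\begin{equation}\label{eq:Tstar}
T_*=\min_i\Big(\frac{\delta_i}{1-v_{\infty,i}}-(1-v_{\infty,i})\beta_{ii}\Big)^{-1}.
\end{equation}
The expression in brackets equals $(1-F_{ii})/T$. It is positive, since (\ref{eq:steady}) gives $\delta_i/(1-v_{\infty,i})\ge\beta_{ii}$.
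\begin{assumption}\label{as:time}
The sampling time satisfies $T<T_*$. Equivalently, $F_{ii}>0$ for every node $i$.
\end{assumption}
By Lemma \ref{lem:sigma} below, $T\le T_{\max}$ implies Assumption \ref{as:time}. The importance of the sign of $F$ was already recognised in \cite[Lemma 3]{PVM}.
\begin{assumption}\label{as:initial}
It holds that $v[1]\neq0$, and at least one of the following conditions is met:
\[
\text{(a) } 0\le v[1]\le v_\infty,\qquad\qquad \text{(b) } 0\le v[1]\le u \text{ and } T\le T_{\max}.
\]
\end{assumption}
The setting of \cite{PVM} requires both (a) and (b). The setting of \cite{Liu} is (b).

\section{Viral State Dynamics relative to the Steady-State}\label{sec:relative}
We measure the non-linearity of the model by the largest relative difference between its two linearisations,
\begin{equation}\label{eq:sigma}
\sigma=\max_{i,j:\,R_{ij}>0}\ \frac{R_{ij}-F_{ij}}{R_{ij}+F_{ij}}.
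\end{equation}

\begin{lemma}\label{lem:sigma}
Suppose that Assumptions \ref{as:network} and \ref{as:threshold} hold.
\begin{enumerate}
\item If $T<T_*$, then $F$, $M$ and $R$ are non-negative and irreducible with positive diagonals. Moreover, $0<\sigma<1$, $(1-\sigma)R\le(1+\sigma)F$ and $(1-\sigma)M\le F$.
\item It holds that $T_{\max}<T_*$. If $T\le T_{\max}$, then $\sigma=\nu/(2-\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Appendix \ref{app:sigma}.
\end{proof}

The ratio $T_*/T_{\max}$ is unbounded on networks with hubs. Take a star with $n$ leaves, $\delta_i=1$, and infection rate $2/\sqrt n$ in both directions on each link. Multiplying (\ref{eq:steady}) for the hub and for a leaf gives $(1-v_{\infty,\mathrm{hub}})(1-v_{\infty,\mathrm{leaf}})=1/4$. Thus $T_*>1/4$, whereas $T_{\max}=1/(1+2\sqrt n)$. For $T\le1/8$, we have $F\ge R/4$ and hence $\sigma\le3/5$ for every $n$.

For $a,b\in[0,1]$, let
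\[
m(a,b)=(1-\sigma)\frac{a+b}{2}+\sigma ab.
\]
The next proposition moves all the heterogeneity of the network into the weights of an average. The only non-linearity that remains is $m$.

\begin{proposition}[NIMFA Equations as an Average]\label{prop:average}
Suppose that Assumptions \ref{as:network}--\ref{as:time} hold. Then $y[k+1]=H(y[k])$, where $H(y)=\tilde Fy+\diag(y)Sy$, and the following statements hold.
\begin{enumerate}
\item $\tilde Fu=u-s$, $\tilde Mu=u$ and $\tilde Ru=u+s$.
\item The map $H$ sends $[0,1]^N$ into itself. On this set, it preserves the order and satisfies
\begin{equation}\label{eq:FM}
\tilde Fy\le H(y)\le\tilde My.
\end{equation}
\item The matrix $G=\tilde F-\frac{1-\sigma}{2\sigma}(S+\diag(s))$ is non-negative, and for every node $i$,
\begin{equation}\label{eq:average}
H_i(y)=\sum_jG_{ij}y_j+\sum_j\frac{S_{ij}}{\sigma}\,m(y_i,y_j),\qquad \sum_jG_{ij}+\sum_j\frac{S_{ij}}{\sigma}=1.
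\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
Appendix \ref{app:average}.
\end{proof}
In particular, the row sums in the first statement give $0<\rho(F)\le1-\min_is_i<1<\rho(R)<2$.

\section{Logistic Bounds on the Viral State Dynamics}\label{sec:bounds}
The logistic map
\[
g(a)=m(a,a)=(1-\sigma)a+\sigma a^2
\]
is an increasing bijection of $[0,1]$. Let $g_n$ be its $n$-th iterate, with $g_0(a)=a$. For $0<\gamma\le1$, define
\begin{equation}\label{eq:C}
C_\sigma(\gamma)=\prod_{n=0}^\infty\Big(1+\frac{\sigma}{1-\sigma}\,g_n(1-\gamma)\Big).
\end{equation}
Lemmas \ref{lem:Phi} and \ref{lem:Psi} linearise $g$ at its fixed points $0$ and $1$.

\begin{lemma}\label{lem:Phi}
Let $0<\sigma<1$.
\begin{enumerate}
\item The function $C_\sigma$ is non-increasing, and $\gamma^{-1}\le C_\sigma(\gamma)\le\gamma^{-1/(1-\sigma)}$.
\item With $c_\sigma=-\log(1-\sigma)/\log(1+\sigma)$, the product $\gamma^{c_\sigma}C_\sigma(\gamma)$ lies between two positive numbers that depend only on $\sigma$.
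\item The function $\Phi(a)=aC_\sigma(1-a)$ is an increasing convex bijection from $[0,1)$ to $[0,\infty)$. For $a,b\in[0,1)$,
\begin{equation}\label{eq:Phi}
\Phi(g(a))=(1-\sigma)\Phi(a),\qquad \Phi(m(a,b))\le(1-\sigma)\frac{\Phi(a)+\Phi(b)}{2}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Appendix \ref{app:Phi}.
\end{proof}

\begin{lemma}\label{lem:Psi}
Let $0<\sigma<1$. The limit $\Psi(a)=-\lim_{n\to\infty}(1+\sigma)^n\log g_{-n}(a)$ exists and is a decreasing convex bijection from $(0,1]$ to $[0,\infty)$. For $a,b\in(0,1]$,
\begin{equation}\label{eq:Psi}
\Psi(g(a))=(1+\sigma)\Psi(a),\qquad \Psi(m(a,b))\le(1+\sigma)\frac{\Psi(a)+\Psi(b)}{2}.
\end{equation}
\end{lemma}
\begin{proof}
Appendix \ref{app:Psi}.
\end{proof}

In the coordinates $\Phi$ and $\Psi$, the two linearisations (\ref{eq:RF}) bound the viral state from opposite sides.

\begin{theorem}[Logistic Bounds]\label{thm:bounds}
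Suppose that Assumptions \ref{as:network}--\ref{as:time} hold, and let $k\ge1$.
\begin{enumerate}
\item If $0<v[1]\le v_\infty$, then $y[k]\le\Phi^{-1}\big(\tilde F^{k-1}\Phi(y[1])\big)$.
\item If $0\le v[1]<v_\infty$, then $y[k]\ge\Psi^{-1}\big(\tilde R^{k-1}\Psi(y[1])\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix \ref{app:bounds}.
\end{proof}

Both bounds can be attained at once. Let $P$ be any irreducible row-stochastic matrix, let $0<\nu<1$, and set
\begin{equation}\label{eq:regular}
W=\frac{1}{2-\nu}P,\qquad q=\frac{1-\nu}{2-\nu}u.
\end{equation}
Then $T=T_{\max}$, $v_\infty=\nu u$ and $s=\sigma u$. Hence $H(au)=g(a)u$, $\tilde Fu=(1-\sigma)u$ and $\tilde Ru=(1+\sigma)u$. If $v[1]=\gamma v_\infty$ with $0<\gamma<1$, then the identities in (\ref{eq:Phi}) and (\ref{eq:Psi}) give equality in both statements at every time.

\section{Exponential Stability with the Best Constant}\label{sec:stability}
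To allow for groups that are initially healthy, define
\[
\gamma_d=\min_i\frac{\big(M^d\min\{v[1],v_\infty\}\big)_i}{v_{\infty,i}}\in[0,1],\qquad d=0,1,2,\dots
\]
By Lemma \ref{lem:sigma}, $\gamma_d>0$ if and only if every node can be reached from an initially infected node in at most $d$ hops. Thus $\gamma_{N-1}>0$ whenever $v[1]\neq0$, and $\gamma_0$ is the number $\gamma$ in (\ref{eq:intro}).

\begin{theorem}[Global Exponential Stability at the Linearised Rate]\label{thm:main}
Suppose that Assumptions \ref{as:network}--\ref{as:initial} hold. Choose any $d\ge0$ with $\gamma_d>0$, and let
\[
K=(1-\sigma)^{-d}\,C_\sigma(\gamma_d).
\]
Then, at every time $k\ge1$,
\begin{equation}\label{eq:main}
|\Delta v[k]|\le K\,F^{k-1}|\Delta v[1]|.
\end{equation}
If $v[1]\le v_\infty$, then the estimate is two-sided:
\begin{equation}\label{eq:sandwich}
F^{k-1}(v_\infty-v[1])\le v_\infty-v[k]\le K\,F^{k-1}(v_\infty-v[1]).
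\end{equation}
\end{theorem}
\begin{proof}
Appendix \ref{app:main}.
\end{proof}

For $T\le T_{\max}$, the left inequality in (\ref{eq:sandwich}) is \cite[Proposition 3]{PVM}. The right inequality shows that it is accurate up to the factor $K$ at every node and time. For example, if $T\le T_{\max}$, $v[1]>0$ and $\nu\le1/2$, then $d=0$ gives $K\le\gamma_0^{-3/2}$ on a network of any size.

\begin{proposition}[Optimality]\label{prop:optimal}
The following statements hold.
\begin{enumerate}
\item Let $\nu,\gamma\in(0,1)$. On every network (\ref{eq:regular}) with $v[1]=\gamma v_\infty$, inequality (\ref{eq:main}) fails for large $k$ if $K$ is replaced by a number smaller than $C_\sigma(\gamma)$.
\item For every $\nu\in(0,1)$ and $d\ge1$, there are a network (\ref{eq:regular}) and an initial state $0\le v[1]\le v_\infty$ with $\gamma_d>0$ for which every constant in (\ref{eq:main}) is at least $(1-\sigma)^{-(d-1)}$.
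\item Suppose that Assumptions \ref{as:network} and \ref{as:threshold} hold and that $T>T_*$. Then there is an initial state $0<v[1]\le v_\infty$ for which the viral state overshoots $v_\infty$ and (\ref{eq:main}) fails for every $K>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Appendix \ref{app:optimal}.
\end{proof}

So, among the constants that depend only on $\nu$ and $\gamma$ and are valid for all $T\le T_{\max}$, the least is $C_\sigma(\gamma)$. Every strongly connected graph carries rates for which this constant is needed. By Lemma \ref{lem:Phi}, its exact order as $\gamma\to0$ is $\gamma^{-c_\sigma}$. A particular choice of rates may admit a smaller constant. For $d\ge1$, exponential growth in $d$ cannot be avoided, but we do not claim that $K$ is optimal. The endpoint $T=T_*$ is not treated.

Theorem \ref{thm:main} yields bounds in norm. Let $x_F>0$ be the Perron vector of $F$, and let $\|x\|_*=\max_i|x_i|/(x_F)_i$.

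\begin{corollary}\label{cor:norms}
In the setting of Theorem \ref{thm:main}, the following bounds hold for all $k\ge1$.
\begin{enumerate}
\item $\|\Delta v[k]\|_*\le K\rho(F)^{k-1}\|\Delta v[1]\|_*$.
\item If $v[1]\le v_\infty$, then $\|\Delta v[k]\|_2\le K(1-\min_is_i)^{k-1}\|v_\infty\|_2$.
\item If $W$ is symmetric, then $\|\Delta v[k]\|_2\le K(1-\nu)^{-1/2}\rho(F)^{k-1}\|\Delta v[1]\|_2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Appendix \ref{app:norms}.
\end{proof}

For $T>T_{\max}$, Theorem \ref{thm:main} requires $v[1]\le v_\infty$. This restriction can be removed at the price of a larger constant, under a condition that coincides with Assumption \ref{as:time} when all $w_{ii}$ vanish.

\begin{proposition}[General Initial States beyond $T_{\max}$]\label{prop:general}
Suppose that Assumptions \ref{as:network} and \ref{as:threshold} hold and that $q<u-v_\infty$. Let $v[k]\in[0,1]^N$ for all $k\ge1$, and let $\gamma_d>0$. Then (\ref{eq:main}) holds with $K$ replaced by
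\[
\Lambda\,(1-\sigma)^{-d}\,C_\sigma(\gamma_d/2),\qquad \Lambda=\max\Big\{1,\ 2\max_i\frac{\Delta v_i[1]}{v_{\infty,i}}\Big\}.
\]
If all curing rates are equal and $Wu<u$, then $q<u-v_\infty$ holds automatically, and every trajectory that starts in $[0,1]^N$ stays there.
\end{proposition}
\begin{proof}
Appendix \ref{app:general}.
\end{proof}

Finally, $\sigma$ does not depend on $T$ when $T\le T_{\max}$, and neither does $J=(F-I)/T$. Put $T=t/n$ and $k=n+1$ in (\ref{eq:intro}), and let $n\to\infty$. Euler's method converges and $(I+TJ)^n\to e^{Jt}$. Under Assumptions \ref{as:network} and \ref{as:threshold}, every solution of (\ref{eq:cont}) with $\gamma v_\infty\le v(0)\le u$, $0<\gamma\le1$, therefore satisfies
\[
|v(t)-v_\infty|\le C_{\nu/(2-\nu)}(\gamma)\,e^{Jt}|v(0)-v_\infty|,\qquad t\ge0.
\]
We make no claim of optimality in continuous time.

\section{The Convergence Time}\label{sec:time}
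Theorem \ref{thm:main} describes the worst case over all networks. On a fixed network, the dependence on the initial state is governed by the exponent
\[
\kappa=\frac{\log(1/\rho(F))}{\log\rho(R)},
\]
which is known for branching processes as the Schr\"oder exponent.

\begin{theorem}[Order of the Distance to the Steady-State]\label{thm:time}
Suppose that Assumptions \ref{as:network}--\ref{as:time} hold. There is a number $A\ge1$, which depends only on $q$ and $W$, such that
\[
A^{-1}E[k]\le v_{\infty,i}-v_i[k]\le A\,E[k],\qquad E[k]=\|\Delta v[1]\|_2\,\min\big\{1,\ \|v[1]\|_2^{-\kappa}\rho(F)^k\big\},
\]
for every non-zero initial state $0\le v[1]\le v_\infty$, every node $i$ and every time $k\ge N$.
\end{theorem}
\begin{proof}
Appendix \ref{app:time}.
\end{proof}

\begin{corollary}[Convergence Time]\label{cor:time}
Suppose that Assumptions \ref{as:network}--\ref{as:time} hold, and let $k_\epsilon$ be the first time at which $v[k]\ge(1-\epsilon)v_\infty$. For all non-zero initial states $0\le v[1]\le v_\infty/2$ and all $0<\epsilon\le\epsilon_0$,
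\[
k_\epsilon=\frac{\log(1/\|v[1]\|_2)}{\log\rho(R)}+\frac{\log(1/\epsilon)}{\log(1/\rho(F))}+\mathcal O(1),
\]
where $\epsilon_0>0$ and the bound on the last term depend only on $q$ and $W$.
\end{corollary}
\begin{proof}
Appendix \ref{app:cortime}.
\end{proof}

\section{Conclusions}
We studied the discrete-time NIMFA model on strongly connected heterogeneous networks above the epidemic threshold, and obtained three results.

First, for $T<T_*$, a viral state strictly between zero and the steady-state is enclosed by two transformed linear systems. Both bounds are exact on the networks (\ref{eq:regular}) with a uniform initial state.

Second, for $T\le T_{\max}$, every non-zero initial state obeys an explicit global bound with the rate $\rho(F)$. For positive initial states, the constant is independent of the network size and is optimal as a function of $\nu$ and $\gamma$. Below the steady-state, a bound of this form holds for all $T<T_*$ and fails for all $T>T_*$.

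Third, on a fixed network with $T<T_*$, the convergence time of a small outbreak is, up to a bounded number of steps, the sum of a growth time set by $\rho(R)$ and a relaxation time set by $\rho(F)$.

\appendix

\section{Proof of Lemma \ref{lem:sigma}}\label{app:sigma}
\subsection{Statement 1}
For $i\ne j$, we have $R_{ij}=w_{ij}$ and $F_{ij}=(1-v_{\infty,i})w_{ij}$. On the diagonal, $F_{ii}>0$ and
\begin{equation}\label{eq:diagdiff}
R_{ii}-F_{ii}=s_i+v_{\infty,i}w_{ii}>0.
\end{equation}
Thus $R_{ij}>F_{ij}>0$ if $i=j$ or $w_{ij}>0$, and both entries vanish otherwise. This gives the stated properties of $F$, $M$ and $R$, and $0<\sigma<1$. By (\ref{eq:sigma}), $R-F\le\sigma(R+F)$, and both matrix inequalities are rearrangements of this one.

\subsection{Statement 2}
Let $T\le T_{\max}$, so that $0<\sum_jw_{ij}\le1-q_i$. Then $R_{ii}>0$, and (\ref{eq:diagdiff}) gives
\[
R_{ii}-F_{ii}\le\nu\Big(\sum_jw_{ij}+w_{ii}\Big)\le\nu(1-q_i+w_{ii})=\nu R_{ii}.
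\]
Hence $F_{ii}>0$ for every $i$, which proves $T_{\max}<T_*$. Together with the off-diagonal entries, we obtain $F\ge(1-\nu)R$, so $\sigma\le\nu/(2-\nu)$. Choose a node $i$ with $v_{\infty,i}=\nu$. Since $W$ is irreducible and $N\ge2$, there is a node $j\neq i$ with $w_{ij}>0$. For this pair, the quotient in (\ref{eq:sigma}) equals $\nu/(2-\nu)$.

\section{Proof of Proposition \ref{prop:average}}\label{app:average}
Expanding $f(v)=Rv-\diag(v)Wv$ at $v_\infty$ gives, for any $T$, the identity of \cite[Proposition 1]{PVM},
\begin{equation}\label{eq:delta}
\Delta v[k+1]=F\Delta v[k]-\diag(\Delta v[k])W\Delta v[k].
\end{equation}
Substituting $\Delta v[k]=-Dy[k]$ yields $y[k+1]=H(y[k])$. From (\ref{eq:RF}),
\begin{equation}\label{eq:tildes}
\tilde R=\tilde F+S+\diag(s),\qquad \tilde M=\tilde F+\tfrac12\big(S+\diag(s)\big).
\end{equation}
Since $f(0)=0$, we have $H(u)=u$, that is, $\tilde Fu=u-s$. With (\ref{eq:tildes}), the first statement follows.

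Each $H_i$ is a polynomial with non-negative coefficients, and $H(0)=0$, $H(u)=u$. Hence $H$ is an order-preserving map of $[0,1]^N$ into itself. On this set, $0\le y_iy_j\le(y_i+y_j)/2$, which gives (\ref{eq:FM}).

By (\ref{eq:tildes}), $2\sigma G=(1+\sigma)\tilde F-(1-\sigma)\tilde R$, which is non-negative by Lemma \ref{lem:sigma}. For every vector $p$, the definition of $G$ and (\ref{eq:tildes}) give
\begin{align}
\sum_jG_{ij}p_j+\sum_j\frac{S_{ij}}{\sigma}(1-\sigma)\frac{p_i+p_j}{2}&=(\tilde Fp)_i,\label{eq:GF}\\
\sum_jG_{ij}p_j+\sum_j\frac{S_{ij}}{\sigma}(1+\sigma)\frac{p_i+p_j}{2}&=(\tilde Rp)_i.\label{eq:GR}
\end{align}
Take $p=y$ in (\ref{eq:GF}) and add $\sum_jS_{ij}y_iy_j$ to obtain the first identity in (\ref{eq:average}). The second is the case $y=u$.

\section{Proof of Lemma \ref{lem:Phi}}\label{app:Phi}
\subsection{Statement 1}
Let $a_n=g_n(1-\gamma)$. Since $a_n-a_{n+1}=\sigma a_n(1-a_n)$ and $a_0<1$, the sequence $a_n$ is non-increasing with limit zero. The identity $1-a_{n+1}=(1-a_n)(1+\sigma a_n)$ telescopes to
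\begin{equation}\label{eq:telescope}
\prod_{n=0}^\infty(1+\sigma a_n)=\frac1\gamma.
\end{equation}
By Bernoulli's inequality,
\[
1+\sigma a_n\le1+\frac{\sigma a_n}{1-\sigma}\le(1+\sigma a_n)^{1/(1-\sigma)}.
\]
Multiplying over $n$ proves the convergence of (\ref{eq:C}) and both bounds. Every factor in (\ref{eq:C}) is non-increasing in $\gamma$.

\subsection{Statement 2}
The function
\[
h(a)=\log\Big(1+\frac{\sigma a}{1-\sigma}\Big)-c_\sigma\log(1+\sigma a)
\]
is smooth on $[0,1]$ and vanishes at both ends. So $|h(a)|\le L\sigma a(1-a)$ for some $L$ that depends only on $\sigma$. By (\ref{eq:telescope}),
\[
\big|\log\big(\gamma^{c_\sigma}C_\sigma(\gamma)\big)\big|=\Big|\sum_{n}h(a_n)\Big|\le L\sum_n(a_n-a_{n+1})\le L.
\]

\subsection{Statement 3}
Since $g_{n+1}=(1-\sigma)\,g_n\cdot\big(1+\frac{\sigma}{1-\sigma}g_n\big)$, we have
\begin{equation}\label{eq:koenigs}
\Phi(a)=\lim_{n\to\infty}(1-\sigma)^{-n}g_n(a).
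\end{equation}
This gives the identity in (\ref{eq:Phi}). Each $g_n$ is a polynomial with non-negative coefficients, so $\Phi$ is convex. By the first statement, $\Phi$ is strictly increasing, tends to $0$ as $a\to0$, and tends to infinity as $a\to1$. It is therefore a continuous bijection onto $[0,\infty)$. Finally, $ab\le((a+b)/2)^2$ implies $m(a,b)\le g((a+b)/2)$, so
\[
\Phi(m(a,b))\le(1-\sigma)\,\Phi\Big(\frac{a+b}2\Big)\le(1-\sigma)\frac{\Phi(a)+\Phi(b)}2.
\]

\section{Proof of Lemma \ref{lem:Psi}}\label{app:Psi}
In the variable $t=-\log a$, the map $g$ becomes
\[
\Gamma(t)=-\log g(e^{-t})=t-\log(1-\sigma+\sigma e^{-t}).
\]
Here $\Gamma(0)=0$, and $\Gamma'$ decreases from $1+\sigma$ to $1$. Hence $\Gamma^{-1}$ is smooth, increasing and convex on $[0,\infty)$, with $t/(1+\sigma)\le\Gamma^{-1}(t)<t$ for $t>0$.

Fix $t_0=t>0$ and set $t_{n+1}=\Gamma^{-1}(t_n)$. By convexity, $t_{n+1}/t_n\le t_1/t_0<1$, so $\sum_nt_n<\infty$. Moreover,
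\[
1\le(1+\sigma)\frac{t_{n+1}}{t_n}=1+\mathcal O(t_n).
\]
Thus $\psi(t)=\lim_n(1+\sigma)^nt_n$ is finite, $\psi(t)\ge t$, and $\psi(\Gamma(t))=(1+\sigma)\psi(t)$. The function $\psi$ is a limit of increasing convex functions, with $\psi(0)=0$. Since $\psi(t)\ge t$, it is an increasing convex bijection of $[0,\infty)$.

It follows that $\Psi(a)=\psi(-\log a)$ is a decreasing convex bijection that satisfies the identity in (\ref{eq:Psi}). Since $(a+b)/2\ge\sqrt{ab}$, we have $m(a,b)\ge g(\sqrt{ab})$. Hence
\[
\Psi(m(a,b))\le(1+\sigma)\,\psi\Big(\frac{-\log a-\log b}{2}\Big)\le(1+\sigma)\frac{\Psi(a)+\Psi(b)}2.
\]

\section{Proof of Theorem \ref{thm:bounds}}\label{app:bounds}
\subsection{Statement 1}
By (\ref{eq:FM}) and $\tilde Mu=u$, the map $H$ preserves $[0,1)^N$. Let $y$ be in this set. Then every $m(y_i,y_j)$ lies in $[0,1)$. We apply Jensen's inequality to the average (\ref{eq:average}), and then use (\ref{eq:Phi}) and (\ref{eq:GF}):
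\begin{align*}
\Phi(H_i(y))&\le\sum_jG_{ij}\Phi(y_j)+\sum_j\frac{S_{ij}}\sigma\,\Phi(m(y_i,y_j))\\
&\le\sum_jG_{ij}\Phi(y_j)+\sum_j\frac{S_{ij}}\sigma(1-\sigma)\frac{\Phi(y_i)+\Phi(y_j)}2=\big(\tilde F\Phi(y)\big)_i.
\end{align*}
Since $\tilde F\ge0$, induction gives
\begin{equation}\label{eq:Phik}
\Phi(y[k])\le\tilde F^{k-1}\Phi(y[1]).
\end{equation}
It remains to apply the increasing function $\Phi^{-1}$.

\subsection{Statement 2}
By (\ref{eq:FM}) and $\tilde F_{ii}>0$, the map $H$ preserves $(0,1]^N$. For $y$ in this set, every $m(y_i,y_j)$ lies in $(0,1]$. Jensen's inequality, (\ref{eq:Psi}) and (\ref{eq:GR}) give
\[
\Psi(H_i(y))\le\sum_jG_{ij}\Psi(y_j)+\sum_j\frac{S_{ij}}\sigma(1+\sigma)\frac{\Psi(y_i)+\Psi(y_j)}2=\big(\tilde R\Psi(y)\big)_i.
\]
Hence $\Psi(y[k])\le\tilde R^{k-1}\Psi(y[1])$, and we apply the decreasing function $\Psi^{-1}$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
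\subsection{Initial States below the Steady-State}
In case (a) of Assumption \ref{as:initial}, we have $y[k]\in[0,1]^N$ for all $k$. By (\ref{eq:FM}) and Lemma \ref{lem:sigma},
\begin{equation}\label{eq:early}
\tilde F^{k-1}y[1]\le y[k]\le\tilde M^{k-1}y[1]\le(1-\sigma)^{-(k-1)}\tilde F^{k-1}y[1].
\end{equation}
Since $C_\sigma\ge1$, this proves $y[k]\le K\tilde F^{k-1}y[1]$ for $k\le d+1$. It also gives
\[
y[d+1]\le\tilde M^d(u-z[1])=u-\tilde M^dz[1]\le(1-\gamma_d)u.
\]
On $[0,1-\gamma_d]$, Lemma \ref{lem:Phi} gives $\Phi(a)\le C_\sigma(\gamma_d)a$, and $a\le\Phi(a)$ holds on all of $[0,1)$. For $k\ge d+1$, we apply (\ref{eq:Phik}) from time $d+1$ and then (\ref{eq:early}):
\begin{align*}
y[k]\le\Phi(y[k])&\le\tilde F^{k-d-1}\Phi(y[d+1])\\
&\le C_\sigma(\gamma_d)\,\tilde F^{k-d-1}y[d+1]\le K\tilde F^{k-1}y[1].
\end{align*}
Multiplication by $D$ proves (\ref{eq:sandwich}), and hence (\ref{eq:main}).

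\subsection{General Initial States}
In case (b), every $v\in[0,1]^N$ satisfies $q+Wv\le u$. So the Jacobian matrix $\diag(u-q-Wv)+\diag(u-v)W$ of $f$ is non-negative on $[0,1]^N$. Since $f(0)=0$ and $f(u)=u-q$, the map $f$ is an order-preserving map of $[0,1]^N$ into itself.

Let $\underline v[k]$ and $\overline v[k]$ be the trajectories that start at $\min\{v[1],v_\infty\}$ and $\max\{v[1],v_\infty\}$. Both $v[k]$ and $v_\infty$ lie between them, so
\[
|\Delta v[k]|\le(v_\infty-\underline v[k])+(\overline v[k]-v_\infty).
\]
The trajectory $\underline v$ has the same $\gamma_d$ as $v$. By case (a), the first term is at most $KF^{k-1}(v_\infty-\underline v[1])$. Along $\overline v$, the term subtracted in (\ref{eq:delta}) is non-negative. As in \cite{Liu}, the second term is therefore at most $F^{k-1}(\overline v[1]-v_\infty)$. Since $K\ge1$ and $\overline v[1]-\underline v[1]=|\Delta v[1]|$, inequality (\ref{eq:main}) follows.

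\section{Proof of Proposition \ref{prop:optimal}}\label{app:optimal}
\subsection{Statement 1}
Here $y[k]=g_{k-1}(1-\gamma)u$ and $\tilde F^{k-1}y[1]=(1-\sigma)^{k-1}(1-\gamma)u$. By (\ref{eq:koenigs}), the ratio of their components tends to $\Phi(1-\gamma)/(1-\gamma)=C_\sigma(\gamma)$.

\subsection{Statement 2}
Let $P$ be the permutation matrix of a directed cycle with $d+1$ nodes. Give one node the initial value $\nu$ and all other nodes the value zero. Then $\gamma_d>0$. The node $i$ at distance $d$ from the infected node is still healthy after $d-1$ steps, so $y_i[d]=1$. On the other hand, $\tilde F^{d-1}y[1]\le\tilde F^{d-1}u=(1-\sigma)^{d-1}u$.

\subsection{Statement 3}
If $T>T_*$, then $F_{ii}<0$ for some node $i$. Obtain $v[1]$ from $v_\infty$ by lowering component $i$ by a small $\epsilon>0$. By (\ref{eq:delta}), $\Delta v_i[2]=-\epsilon F_{ii}-\epsilon^2w_{ii}>0$. At $k=2$, component $i$ of the right-hand side of (\ref{eq:main}) is $K\epsilon F_{ii}<0$.

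\section{Proof of Corollary \ref{cor:norms}}\label{app:norms}
For the first bound, insert $|\Delta v[1]|\le\|\Delta v[1]\|_*\,x_F$ in (\ref{eq:main}). For the second, insert $|\Delta v[1]|\le v_\infty$ and use $Fv_\infty=D(u-s)\le(1-\min_is_i)v_\infty$. For the third, let $U=I-D$. The matrix $F$ is the sum of a diagonal matrix and $UW$, so $U^{-1/2}FU^{1/2}$ is symmetric. Hence
\[
\|F^n\|_2\le\|U^{1/2}\|_2\,\|U^{-1/2}\|_2\,\rho(F)^n\le(1-\nu)^{-1/2}\rho(F)^n.
\]

\section{Proof of Proposition \ref{prop:general}}\label{app:general}
Let $b_i=1-q_i/(1-v_{\infty,i})>0$. Then $F_{ii}\ge b_i$, so Assumption \ref{as:time} holds. We use the form of the error dynamics in the proof of \cite[Theorem 1]{Liu}, which in our variables is
\begin{equation}\label{eq:secant}
H_i(y)=b_iy_i+\Big(\frac1{v_{\infty,i}}-1+y_i\Big)(Sy)_i.
\end{equation}
At $y=y[k]$, the bracket equals $(1-v_i[k])/v_{\infty,i}\ge0$.

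Define $p[1]=\max\{y[1],-y[1]/\Lambda\}\in[0,1]^N$ and $p[k+1]=H(p[k])$. We claim that
\[
-\Lambda p[k]\le y[k]\le p[k].
\]
This holds for $k=1$. If it holds at time $k$, then the bracket in (\ref{eq:secant}) at $y[k]$ lies between zero and its value at $p[k]$, and $-\Lambda Sp[k]\le Sy[k]\le Sp[k]$. Since $b_i>0$ and $Sp[k]\ge0$, the claim follows at time $k+1$.

The sequence $p[k]$ is the relative gap of the trajectory that starts at $D(u-p[1])$. By the choice of $\Lambda$, we have $p_i[1]\le1/2$ whenever $y_i[1]<0$. Therefore
\[
\tfrac12\min\{v[1],v_\infty\}\le D(u-p[1])\le v_\infty.
\]
Theorem \ref{thm:main} and the monotonicity of $C_\sigma$ give $p[k]\le(1-\sigma)^{-d}C_\sigma(\gamma_d/2)\tilde F^{k-1}p[1]$. The stated bound follows from $|y[k]|\le\Lambda p[k]$ and $p[1]\le|y[1]|$.

Now let all curing rates be equal and $Wu<u$. At a node $i$ with $v_{\infty,i}=\nu$, equation (\ref{eq:steady}) gives $q_i/(1-\nu)=s_i/\nu\le(Wu)_i<1$. Hence $q<(1-\nu)u\le u-v_\infty$. As observed in \cite{Pare}, for $v\in[0,1]^N$ the number $f_i(v)$ is a convex combination of $1-q_i$ and $(Wv)_i$. Both lie in $[0,1]$.

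\section{Proof of Theorem \ref{thm:time}}\label{app:time}
Write $\rho_F=\rho(F)$ and $\rho_R=\rho(R)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to positive factors that depend only on $q$ and $W$. By Lemma \ref{lem:sigma}, the matrices $\tilde F^{N-1}$ and $\tilde M^{N-1}$ are positive. Comparing $u$ with the Perron vectors gives $\tilde F^nu\asymp\rho_F^nu$ and $\tilde R^nu\asymp\rho_R^nu$ for $n\ge0$. Consequently,
\begin{equation}\label{eq:perron}
\tilde F^np\asymp\rho_F^n\|p\|_2\,u\qquad\text{for } p\ge0,\ n\ge N-1.
\end{equation}
Choose $\zeta_0\in(0,1/2]$ such that $2\zeta_0\tilde R^nu\le\rho_R^nu$ for all $n\ge0$. Let $\zeta=\max_iz_i[1]\asymp\|v[1]\|_2$, and let $\omega\in(0,1]$ be the smallest entry of $\tilde M^{N-1}$. By (\ref{eq:FM}),
\begin{equation}\label{eq:spread}
z[N]\ge\tilde M^{N-1}z[1]\ge\omega\zeta u.
\end{equation}

\subsection{Large Initial States}
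Let $\zeta\ge\zeta_0$. Then $\gamma_{N-1}\ge\omega\zeta_0$, so Theorem \ref{thm:main} applies with $K\lesssim1$. By (\ref{eq:sandwich}) and (\ref{eq:perron}), $y[k]\asymp\rho_F^k\|\Delta v[1]\|_2\,u$ for $k\ge N$. Since $\|v[1]\|_2\asymp1$, this is the claim.

\subsection{Small Initial States}
Let $\zeta<\zeta_0$, so that $\|\Delta v[1]\|_2\asymp1$. Let $n\ge0$ be the largest integer with $\zeta\rho_R^n\le\zeta_0$. Then $\rho_F^{-n}=\rho_R^{\kappa n}\asymp\zeta^{-\kappa}$, and we must show that
\begin{equation}\label{eq:goal}
y[k]\asymp\min\{1,\rho_F^{k-n}\}\,u.
\end{equation}
The relative viral state obeys
\begin{equation}\label{eq:z}
z[k+1]=\tilde Rz[k]-\diag(z[k])Sz[k].
\end{equation}
For $k\le n+1$, this gives $z[k]\le\zeta\tilde R^{k-1}u\le u/2$, so $y[k]\ge u/2$. For $k\ge n+1$, inequality (\ref{eq:FM}) gives $y[k]\ge\frac12\tilde F^{k-n-1}u$. This proves the lower bound in (\ref{eq:goal}).

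For the upper bound, let $r=\rho_R-1\in(0,1)$. Scale the Perron vector $\xi>0$ of $\tilde R$ so that $\xi\le u$ and $S\xi\le ru$. The right-hand side of (\ref{eq:z}) equals $u-H(u-z[k])$, so it preserves the order on $[0,1]^N$. Hence $z[k]\ge t\xi$ with $0<t\le1$ implies $z[k+1]\ge t'\xi$, where $t'=t(1+r-rt)$. Since $1-t'=(1-t)(1-rt)$, we have $0<t'\le1$ and
\[
\frac1{t'}-1=\Big(\frac1t-1\Big)\frac{1-rt}{1+r-rt}\le\frac1{\rho_R}\Big(\frac1t-1\Big).
\]
By (\ref{eq:spread}), we may start at time $N$ with $t=\omega\zeta$. After $n$ steps, $z[N+n]\ge t\xi$ holds for some $t$ with
\[
\frac1t\le1+\frac1{\omega\zeta\rho_R^n}\le1+\frac{\rho_R}{\omega\zeta_0}.
\]
Thus $z[N+n]\gtrsim u$. Theorem \ref{thm:main}, applied from time $N+n$ with $d=0$, gives
\[
y[k]\lesssim\tilde F^{k-N-n}u\lesssim\rho_F^{k-n}u\qquad\text{for } k\ge N+n.
\]
For $k<N+n$, we have $y[k]\le u$ and $\min\{1,\rho_F^{k-n}\}\ge\rho_F^N$. This completes the proof of (\ref{eq:goal}).

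\section{Proof of Corollary \ref{cor:time}}\label{app:cortime}
Let $Y_k=\max_iy_i[k]$, which is non-increasing by (\ref{eq:FM}), and let $X_k=\|v[1]\|_2^{-\kappa}\rho(F)^k$. Since $v_\infty/2\le|\Delta v[1]|\le v_\infty$, Theorem \ref{thm:time} provides a number $A'\ge1$, which depends only on $q$ and $W$, with
\[
\frac1{A'}\min\{1,X_k\}\le Y_k\le A'X_k\qquad\text{for } k\ge N.
\]
As $\|v[1]\|_2\le\sqrt N$, we have $X_N\ge N^{-\kappa/2}\rho(F)^N$. Put $\epsilon_0=N^{-\kappa/2}\rho(F)^N/(2A')$. For $\epsilon\le\epsilon_0$, it follows that $Y_N>\epsilon$, so $k_\epsilon>N$. From $Y_{k_\epsilon}\le\epsilon<Y_{k_\epsilon-1}$ and $A'\epsilon<1$, we obtain
\[
\frac{\rho(F)}{A'}\,\epsilon<X_{k_\epsilon}\le A'\epsilon.
\]
Taking logarithms and inserting the definition of $\kappa$ proves the corollary.

\end{document}
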